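# 401/504 Is the Limit of Bi-cycle Patching for Asymmetric Maximum TSP with Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** The 35/44-approximation of Kowalik and Mucha for semimetric max-TSP starts from a pair of cycle covers whose 2-cycles form disjoint paths. It balances the Kostochka–Serdyukov guarantee for these covers against the weight of a Hamiltonian bi-cycle. We show that, with a heaviest bi-cycle, the worst-case value of this balance relative to the weight of the covers tends to exactly 401/504 = 35/44 + 1/5544 as the number of vertices grows. We also determine, for all cycle lengths simultaneously, the asymptotically optimal coefficients in their bound on the bi-cycle, in which 2-cycles count in full. Their coefficient 5/8 for triangles is optimal, and the coefficient of every longer cycle can be increased.

**Keywords** Traveling salesman problem · Asymmetric · Maximum · Triangle inequality · Cycle cover · Tight example

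## 1 Introduction

In *semimetric max-TSP* we are given a complete directed graph on $n$ vertices, with nonnegative weights $w$ that satisfy the triangle inequality. The goal is a Hamiltonian cycle of maximum weight, denoted OPT.

Kostochka and Serdyukov [6] obtained ratio $\frac34$ by patching one cycle cover. Kaplan, Lewenstein, Shafrir and Sviridenko [4] reached $\frac{10}{13}$ using a pair of covers. This was improved to $\frac{27}{35}$ by Chen and Nagoya [2] and to $\frac{31}{40}$ by Bläser, Ram and Sviridenko [1]. The best published ratio we know of is $\frac{35}{44}$, due to Kowalik and Mucha [7]. The hardness bounds we know of are close to 1 even without the triangle inequality [5], so they say little about the reach of these techniques.

The method of [7] compares two quantities. Let $W_k$ be the total weight of the $k$-cycles in the two covers, and let $W=\sum_k W_k$. Patching the covers separately gives two tours of total weight at least
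$$\mathrm{KS}=\sum_{k\ge2}\Big(1-\frac1{2k}\Big)W_k .$$
Two more tours come from a *Hamiltonian bi-cycle*, that is, a tour together with its reverse. Let $B$ be the maximum weight of a Hamiltonian bi-cycle. The central result of [7], Theorem 4.9, proves constructively that
$$B\ge W_2+\tfrac58W_3+\tfrac12W_4+\tfrac12W_5+\tfrac13W_6+\tfrac13W_7+\tfrac14\sum_{k\ge8}W_k. \tag{1}$$
It follows that $\max\{\mathrm{KS},B\}\ge\frac{35}{44}W$.

The whole gain over $\frac{10}{13}$ comes from building a heavier bi-cycle. We determine how much more can be gained in this way.

Call a pair of covers *admissible* if the covers share no 2-cycle and their 2-cycles, read as undirected edges, form vertex-disjoint paths. Call it *nice* if in addition $W\ge2\,\mathrm{OPT}$.

**Theorem 1.1** *Every admissible pair on $n$ vertices satisfies*
$$\max\{\mathrm{KS},B\}\ge\Big(\frac{401}{504}-O(n^{-1/2})\Big)W.$$
*For every $N\ge1$ there is an instance on $41N$ vertices with a nice pair for which $\mathrm{KS}=B=\frac{401}{504}W>0$.*

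To describe the possible improvements of (1), call a nonnegative sequence $(c_k)_{k\ge2}$ *valid* if $B\ge(1-o(1))\sum_kc_kW_k$ holds uniformly over admissible pairs as $n\to\infty$. For $k\ge3$ let
$$\gamma_k=\frac12+\frac{k-2}{4(k-1)\lfloor k/2\rfloor},\qquad\text{so that}\qquad \gamma_3,\dots,\gamma_7=\frac58,\ \frac7{12},\ \frac{19}{32},\ \frac{17}{30},\ \frac{41}{72}.$$

**Theorem 1.2** (i) *A nonnegative sequence with $c_2=1$ is valid if and only if $c_k\le\gamma_k$ for all $k\ge3$.*

(ii) *Nonnegative numbers $c_2,c_3$ extend to a valid sequence if and only if*
$$c_2\le1,\qquad 7c_2+8c_3\le12,\qquad 18c_2+36c_3\le41,\qquad 3c_3\le2 .$$

The constant $\frac{401}{504}$ comes from the corner $(\frac{26}{27},\frac{71}{108})$ of this polygon. Thus the method passes $\frac{35}{44}$ only by giving up some of the weight of the 2-cycles.

Our upper bounds concern $\max\{\mathrm{KS},B\}$ for worst-case pairs. They hold even if a heaviest bi-cycle is available for free. They do not restrict algorithms that choose the pair more carefully, improve on the guarantee KS, or exploit a difference between the two orientations of a bi-cycle.

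*Overview of the Paper* Section 2 recalls the tools we need. Section 3 constructs the examples, including one showing that the gap between $W$ and $2\,\mathrm{OPT}$ is of little help. Section 4 proves the matching bounds with a randomized construction.

## 2 Preliminaries

We assume $n\ge3$ and put $w(v,v)=0$. *Arcs* are directed and *edges* are undirected. The edge $uv$ has weight $d(uv)=w(u,v)+w(v,u)$, and $d$ satisfies the triangle inequality. A Hamiltonian bi-cycle is then an undirected Hamiltonian cycle weighted by $d$, and $B\le2\,\mathrm{OPT}$. A *linear forest* is a union of vertex-disjoint undirected paths. A cycle that belongs to both covers is counted twice.

### 2.1 Pairs of Cycle Covers

The next two results connect $\max\{\mathrm{KS},B\}$ with approximation algorithms.

**Theorem 2.1** ([6], in the form given in [4]) *From a cycle cover $\mathcal C$ one can compute in polynomial time a tour of weight at least $\sum_{C\in\mathcal C}\big(1-\frac1{2|C|}\big)w(C)$.*

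**Theorem 2.2** ([4]; see also Observation 1 of [7]) *A nice pair can be computed in polynomial time.*

### 2.2 Edge Sets That Outweigh a Cycle

The following inequalities are close relatives of the bound for plane bi-paths in Lemma 3.3 of [7].

**Lemma 2.3** *Let $C$ be a directed cycle of length at least 3, and let $z$ be any vertex, possibly on $C$. Let $e$ and $q$ be neighbours on $C$. Then*
$$\sum_{u\in C}d(uz)\ge w(C), \tag{2}$$
$$d(eq)+\sum_{u\in C\setminus\{e\}}d(uz)\ge w(C). \tag{3}$$

*Proof* For (2), add the inequalities $w(u,v)\le w(u,z)+w(z,v)$ over the arcs of $C$. This also works for 2-cycles.

For (3), suppose $p\to e\to q$ on $C$; the other direction is symmetric. Then $w(p,e)+w(e,q)\le w(p,q)+d(eq)$. Now apply (2) to the cycle that skips $e$. □

For a triangle $C=(a\to b\to e\to a)$ and a vertex $z$, write
$$A=\tfrac12\big(d(ae)+d(be)\big),\qquad L=d(az)+d(bz).$$
Lemma 2.3 gives
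$$w(C)\le\min\{\,2A,\ \ d(ab)+A,\ \ L+A,\ \ L+d(ez)\,\}. \tag{4}$$
The second bound averages (2) over the centres $a$ and $b$. The third averages (3) over $q=a$ and $q=b$.

## 3 Blocks and the 401/504 Example

A *block* is a finite set $X$ with weights $w$ that satisfy the triangle inequality, together with numbers $\pi(u)\ge5$ such that
$$\tfrac12|\pi(u)-\pi(v)|\le w(u,v)\le\tfrac12\big(\pi(u)+\pi(v)\big)+5\qquad(u\ne v). \tag{5}$$
The *excess* of an edge $uv$ is $d(uv)-\pi(u)-\pi(v)$. Let $\mathrm{ex}(X)$ be the largest total excess of a linear forest in $X$, and let $\pi(X)=\sum_{u\in X}\pi(u)$.

A *spine* is a directed Hamiltonian path of $X$ whose edges have total excess $\mathrm{ex}(X)$ and whose arcs all attain the upper bound in (5). We *glue* blocks by setting $w(u,v)=\frac12(\pi(u)+\pi(v))$ for $u,v$ in different blocks.

**Lemma 3.1** *Gluing two or more blocks, each with a spine, gives an instance that satisfies the triangle inequality and has*
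$$B=\sum_X\big(2\pi(X)+\mathrm{ex}(X)\big),\qquad \mathrm{OPT}=\sum_X\big(\pi(X)+5(|X|-1)\big).$$

*Proof* The triangle inequality is clear for triples that meet one block or three. Suppose $u,v$ share a block and $z$ lies outside it. Then
$$w(u,z)+w(z,v)=\tfrac12\big(\pi(u)+\pi(v)\big)+\pi(z)\ge w(u,v).$$
The inequalities that bound arcs at $z$ follow from the lower bound in (5).

A Hamiltonian cycle meets every block in a linear forest. Its $d$-weight is $2\sum_u\pi(u)$ plus the excess of these forests. The weight of a tour is $\sum_u\pi(u)$ plus at most 5 for each arc inside a block. This bounds $B$ and OPT from above, and concatenating the spines attains both bounds. □

We use three kinds of blocks. For $h\ge2$ put $t=\frac{10}{h-1}$ and $\lambda=ht=10+t$.

*The ring $R_h$* has vertices $1,\dots,h$, with $\pi\equiv5$ and
$$w(u,v)=t\cdot\big((u-v)\bmod h\big).$$
This is one-way distance on a circle, so the triangle inequality holds. All weights are at most 10, so (5) holds. Every edge has weight $\lambda$ and excess $t$. Hence $\mathrm{ex}(R_h)=10$, and $1,\dots,h$ is a spine.

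*The pointed ring $R_h^*$* adds to $R_h$ the point $e=\frac12$ of the same circle. Weights follow the same formula, and $\pi(e)=5+t$. The arcs at $e$ have weights between $\frac t2$ and $10+\frac t2$, as (5) requires. The edges at $e$ have excess 0. Hence $\mathrm{ex}(R_h^*)=10$, and $1,\dots,h,e$ is a spine.

*The bowtie* has five vertices. In the table, $w(u,v)$ is in row $u$ and column $v$.

| | $a$ | $b$ | $e$ | $a'$ | $b'$ | $\pi$ |
|---|---|---|---|---|---|---|
| $a$ | 0 | 10 | 5 | 6 | 4 | 5 |
| $b$ | 8 | 0 | 13 | 8 | 6 | 5 |
| $e$ | 13 | 5 | 0 | 13 | 5 | 11 |
| $a'$ | 6 | 4 | 5 | 0 | 10 | 5 |
| $b'$ | 8 | 6 | 13 | 8 | 0 | 5 |

Condition (5) can be read from the table. An arc of weight 4 is preceded and followed only by arcs of weight at least 6, so every path with two arcs weighs at least 10. The triangle inequality therefore needs checking only for the four arcs of weight 13. For each of them the detours weigh $13$, $13$ and $19$.

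The edges $ab$ and $a'b'$ have excess 8, and all other edges have excess 2. Hence $\mathrm{ex}=20$, and $a,b,e,a',b'$ is a spine.

We now equip blocks with pairs of covers, obtaining the following *units*.

- *Doubled triangle.* Both covers are the cycle $1\to2\to3\to1$ of $R_3$.
- *Bowtie.* One cover consists of $a\to b\to e\to a$ and the 2-cycle $a'b'$. The other consists of $a'\to b'\to e\to a'$ and the 2-cycle $ab$.
- *Twin $T_h$*, for even $h\ge2$. Take two copies of $R_h^*$. The first cover has the cycle $1\to\dots\to h\to e\to1$ in each copy. The second has the 2-cycles $\{1,2\},\dots,\{h-1,h\}$ in each copy, and a 2-cycle joining the two points $e$.
- *Matched ring*, for even $h\ge4$. On $R_h$, the first cover is $1\to\dots\to h\to1$. The second consists of the 2-cycles $\{1,2\},\dots,\{h-1,h\}$.

Any gluing of units carries an admissible pair. By Lemma 3.1 the units contribute additively, as follows. Entries that we do not need are left blank.

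| unit | $W_2$ | other cycles | $B$ | OPT |
|---|---|---|---|---|
| doubled triangle | 0 | $W_3=60$ | 40 | 25 |
| bowtie | 36 | $W_3=72$ | 82 | 51 |
| twin $T_2$ | 70 | $W_3=80$ | 120 | 70 |
| twin $T_h$ | $h\lambda+10+2t$ | $W_{h+1}=2h\lambda$ | $2h\lambda+20+2t$ | |
| matched ring | $h\lambda/2$ | $W_h=10h$ | $10h+10$ | |

We can also *thread* a ring $R_h$, with $h$ even, into a twin $T_2$. Take a 2-cycle $uv$ of weight 20 in the twin. Replace it by the 2-cycles along the path $u,1,\dots,h,v$, assigned alternately to the two covers. The path has an odd number of edges, so we again get an admissible pair. Threading adds $10h$ to $W_2$, adds $10h+10$ to $B$, and adds $10h-5$ to OPT.

**Theorem 3.2** *The instances claimed in Theorem 1.1 exist, and the conditions in Theorem 1.2 are necessary.*

*Proof* Glue $N$ bowties and $6N$ twins $T_2$. The instance has $41N$ vertices, and
$$W_2=456N,\qquad W_3=552N,\qquad \mathrm{KS}=B=802N,\qquad \mathrm{OPT}=471N .$$
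As $W=1008N$, the pair is nice and the ratio is $\frac{802}{1008}=\frac{401}{504}$.

For Theorem 1.2(i), glue many matched rings, or many twins $T_h$. The table gives, respectively,
$$\frac{B-W_2}{W_h}=\frac12+\frac{h-2}{2h(h-1)}=\gamma_h,\qquad \frac{B-W_2}{W_{h+1}}=\frac12+\frac{h-1}{2h^2}=\gamma_{h+1}.$$

For (ii), the first three rows give the last three inequalities in the same way. A twin with a long threaded ring gives $c_2\le1$. □

**Remark 3.3** Each twin $T_2$ raises $W-2\,\mathrm{OPT}$ by 10 and preserves the equality $B=W_2+\sum_{k\ge3}\gamma_kW_k$. Adding a proportional number of them makes the examples for (i) nice. So even for nice pairs, no $\gamma_k$ can be raised while the other coefficients are kept.

The $41N$-vertex example has $W>2\,\mathrm{OPT}$, so one might hope to gain by comparing directly with OPT. Such a gain is less than $0.0005$.

**Theorem 3.4** *There is a sequence of instances with nice pairs for which $W/(2\,\mathrm{OPT})\to1$ and*
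$$\frac{\max\{\mathrm{KS},B\}}{2\,\mathrm{OPT}}\to\frac{449}{564}<0.7961 .$$

*Proof* For even $N$, glue $20N$ bowties, $21N$ twins $T_2$ and one threaded ring $R_{33N}$. Then $W_2=2520N$ and $W_3=3120N$, so $\mathrm{KS}=4490N$. Also $B=4490N+10$ and $\mathrm{OPT}=2820N-5$. □

## 4 Trading Loose Ends and the Matching Bound

For $0\le\tau\le\frac1{18}$ define
$$g(\tau)=\min\Big\{\frac23,\ \frac{23}{36}+\frac\tau2,\ \frac{5+7\tau}8\Big\},$$
$$\Phi_\tau=(1-\tau)W_2+g(\tau)W_3+(1-\tau)\sum_{k\ge4}\gamma_kW_k .$$

**Theorem 4.1** *For each rational $\tau\in[0,\frac1{18}]$ there is a randomized polynomial-time algorithm that, given an admissible pair, returns a Hamiltonian bi-cycle $H$ with $\mathbb E\,d(H)\ge\Phi_\tau-O(n^{-1/2})B$.*

We take from [7] the plan of growing a linear forest cycle by cycle and linking unused ends to later cycles. Joining path ends at random was used for the symmetric problem by Hassin and Rubinstein [3]. In our construction the supply of ends has to match the demand only in expectation, and some edges are given up with probability $\tau$.

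Let $F$ be the linear forest of 2-cycles. A triangle of either cover is *blocked* if two of its vertices are joined by a path of $F$, and *open* otherwise. A vertex of a triangle has degree at most 1 in $F$, so such a path is unique and avoids the third vertex. We write a blocked triangle as $a\to b\to e\to a$, where the *base path* joins $a$ and $b$, and $e$ is the *apex*. The other cycle through a base vertex is a 2-cycle. Hence different blocked triangles have disjoint base paths, and no apex lies on a base path.

Each vertex has two *slots*, one owned by each cycle through it. We maintain a linear forest $P$ in which every edge occupies one slot at each end, and no slot is occupied twice. Every component of $P$ thus has exactly two free slots. Initially $P=F$, occupying the slots of the 2-cycles, and these cycles count as processed. We also maintain a *pool* of free slots, initially empty.

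**Invariant 1** (a) The slots of unprocessed cycles are free and are not in the pool. (b) No component of $P$ contains two vertices of an unprocessed open triangle.

Edges of base paths will never be deleted. So by (a), a base path remains a component of $P$ until its triangle is processed.

A *move* processes one or more cycles, whose vertex set we call $U$. It is a random experiment that adds edges inside $U$ and labels at most eight free slots as *takers* or *givers*. The expected numbers of takers and givers must be equal. The *value* of the move is
$$\min_{z}\ \mathbb E\Big[d(\text{added edges})+\sum_{\text{takers }u}d(uz)\Big].$$
Here $z$ ranges over all vertices, a slot stands for its vertex, and expectations are conditional on the current state.

Call two components *close* if they are equal or meet a common unprocessed triangle. Let $z_0$ minimize $\sum_vd(vz_0)$. A *dummy* is a new isolated copy of $z_0$. Each move is executed within the following *step*.

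1. Greedily select a set $Z$ of eight pool slots. Their components must not be close to each other or to any component that meets $U$. Whenever no suitable slot exists, create a dummy, put one of its slots in the pool, and select it.
2. Perform the move.
3. Join the takers to slots of $Z$ by a uniformly random injection. Remove the used slots from the pool, and add the givers to it.

**Lemma 4.2** *If the move keeps $P$ a linear forest satisfying Invariant 1, then so does the step. The expected weight added by the step is at least the value of the move.*

*Proof* Each component selected through $Z$ is untouched by the move and is attached by at most one edge, so no cycle arises. If the links brought two vertices of an unprocessed triangle into one component, they would contradict the closeness condition in the choice of $Z$. Finally, given the move, the partner of each taker is uniform in $Z$, and $Z$ was fixed before the move. □

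The steps are grouped into four phases.

**Algorithm 1**

1. Process the open triangles, together with the blocked triangles whose apexes lie on them (Lemma 4.6).
2. Process the pairs of blocked triangles with a common apex (Lemma 4.7).
3. Process the cycles of length at least 4 (Lemma 4.5).
4. Empty the pool, and process the remaining triangles (Lemma 4.8).

Invariant 1(b) is vacuous after Phase 1. At the end we remove the dummies and complete $P$ to a Hamiltonian cycle.

### 4.1 Cycles of Length at Least Four

Let $C$ be an unprocessed cycle of length $k\ge4$, with vertex set $\mathbb Z_k$ and arcs $(i,i+1)$. The pairs of its vertices that share a component of $P$ form a matching. Extend it to a matching $M$ with $\lfloor k/2\rfloor$ edges, and let $\overline M$ be the set of all other edges on $\mathbb Z_k$. A matching $S\subseteq\overline M$ can be added to $P$ whenever $M\cup S$ is acyclic.

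For odd $k$, let $e$ be the vertex missed by $M$, and let $\mathrm{St}$ be the set of the $k-1$ edges at $e$.

**Lemma 4.3** *There is a multiset $G$ of edges of $\overline M$ in which every vertex has degree 2, except that $e-1$ and $e+1$ have degree 1 when $k$ is odd, such that*
$$2d(\overline M)+d(G)\ge\begin{cases}k\,w(C)&\text{if }k\text{ is even},\\ (k-1)\,w(C)+d(\mathrm{St})&\text{if }k\text{ is odd}.\end{cases}$$

*Proof* For an edge $f=\{a,b\}$ let $f^\pm=\{a\pm1,b\pm1\}$. Start from the multiset of the edges $f^+$ and $f^-$ over $f\in M$. It has the required degrees.

Whenever both $f$ and $f^+$ belong to $M$, replace the members $f^+$ and $(f^+)^-=f$ by $\{a,a+1\}$ and $\{b,b+1\}$. This preserves degrees. The new edges join two different edges of $M$, so they lie in $\overline M$. The result is $G$.

Put $s(i,z)=w(i,z)+w(z,i+1)-w(i,i+1)\ge0$. Then
$$\sum_{i,z\in\mathbb Z_k}s(i,z)=2d(M)+2d(\overline M)-k\,w(C). \tag{6}$$
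For any edge $f=\{a,b\}$ define
$$\delta(f)=w(a,a+1)+w(b,b+1)-w(a,b+1)-w(b,a+1).$$
Expanding the definitions gives
$$s(a,b)+s(b,a)=d(f)-\delta(f),\qquad s(a-1,b)+s(b-1,a)=d(f)-\delta(f^-). \tag{7}$$

On the left of (6), keep only the terms that appear in (7) for $f\in M$. For odd $k$, also keep the terms with $z=e$, whose sum is $d(\mathrm{St})-w(C)$. All kept terms are distinct. We obtain the lemma with $\sum_{f\in M}(\delta(f)+\delta(f^-))$ in place of $d(G)$.

It remains to bound this sum by $d(G)$. As (7) holds for every edge, $\delta(f)\le d(f^+)$ and $\delta(f^-)\le d(f^-)$. This handles the members that were not replaced.

If $f,f^+\in M$, the two replaced members correspond to two copies of $\delta(f)$. The inequality
$$w(a,a+1)\le w(a,b+1)+w(b+1,b)+w(b,a+1)$$
gives $\delta(f)\le d(\{b,b+1\})$. Symmetrically, $\delta(f)\le d(\{a,a+1\})$. □

A *completion* of a perfect matching is another perfect matching that forms a Hamiltonian cycle with it.

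**Lemma 4.4** *Let $M$ be a perfect matching on $m\ge4$ points. Let $x:\overline M\to[\frac1m,1]$ have sum 1 at every point. Then there is a random completion of $M$ that contains each $f\in\overline M$ with probability $x_f$.*

*Proof* For $m=4$, the graph $\overline M$ is a 4-cycle. Then $x$ is a convex combination of its two perfect matchings, and both are completions.

Let $m\ge6$. For $f\in\overline M$, let $f'$ be the edge joining the $M$-partners of the ends of $f$. Put
$$y_f=x_f-\frac1m\ge0,\qquad \alpha_f=\frac{(m-3)y_f+y_{f'}}{m-2}.$$
Both $y$ and $\alpha$ have sum $2/m$ at every point, so $\alpha$ is a probability distribution. Draw an edge $r$ from $\alpha$, and then a uniformly random completion that contains $r$.

The rest of this completion is a uniform completion on $m-2$ points, for the matching in which $r'$ replaces the two edges of $M$ that meet $r$. By symmetry, it contains each $f\in\overline M$ that is disjoint from $r$ and different from $r'$ with probability $\frac1{m-4}$.

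The edges that meet $f$ have total $\alpha$-mass $\frac4m-\alpha_f$, and $f'$ is not among them. So $f$ appears with probability
$$\alpha_f+\frac{1-\frac4m+\alpha_f-\alpha_{f'}}{m-4}=\frac1m+\frac{(m-3)\alpha_f-\alpha_{f'}}{m-4}=\frac1m+y_f=x_f. \qquad\square$$

**Lemma 4.5** *In Phase 3, a cycle $C$ of length $k\ge4$ can be processed by a move of value at least $\gamma_kw(C)$.*

*Proof* We identify multisets of edges with their multiplicity vectors and extend $d$ linearly.

*Case 1. $k$ is even.* The vector $x=(2\overline M+G)/(2k-2)$ satisfies the hypothesis of Lemma 4.4. By Lemma 4.3, $d(x)\ge\frac k{2k-2}w(C)$.

Draw a completion and, independently, a uniform vertex $u$. Remove the edge $uv$ of the completion at $u$, and add the other edges to $P$. Make $u$ a taker and $v$ a giver. By (2), the value is at least
$$\Big(\Big(1-\frac2k\Big)\frac k{2k-2}+\frac1k\Big)w(C)=\gamma_kw(C).$$

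*Case 2. $k=h+1$ is odd.* Let $f_0=\{e,e+1\}$ and
$$x=\frac{2\overline M+G}{2k}-\frac{\mathrm{St}}{2h^2}+\frac{f_0}{2h}.$$
Since $h\ge4$, every entry on $\overline M$ is at least $\frac1k-\frac1{2h^2}\ge\frac1{k+1}$.

The sum of $x$ at $e$ is 1. Write its sum at $u\ne e$ as $1-p_u$. Then $p_u=\frac1k+\frac1{2h^2}$, with an extra $\frac1{2k}$ for $u=e-1$ and an extra $\frac1{2k}-\frac1{2h}$ for $u=e+1$. Hence $p_u\ge\frac1k$ and $\sum_up_u=1$.

Add an auxiliary point $o$, matched to $e$, and set $x_{ou}=p_u$. Draw a completion by Lemma 4.4 with $m=k+1$. Remove its edge $ou$, and add the other edges to $P$. Make $u$ a taker with probability $\frac1{2hp_u}\le1$, and a giver otherwise.

Each vertex other than $e$ is then a taker with probability $\frac1{2h}$, so takers and givers are balanced. By Lemma 4.3, and by (2) with centre $e$,
$$d(x)\ge\frac h{2k}w(C)+\Big(\frac1{2k}-\frac1{2h^2}\Big)d(\mathrm{St})+\frac{d(f_0)}{2h}\ge\Big(\frac12-\frac1{2h^2}\Big)w(C)+\frac{d(f_0)}{2h}.$$
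By (3), the last term and the takers together contribute at least $\frac{w(C)}{2h}$. The value is therefore at least $\big(\frac12+\frac{h-1}{2h^2}\big)w(C)=\gamma_kw(C)$. □

### 4.2 Triangles

During a move, call a slot *loose* if it belongs to a cycle being processed and the move leaves it free. To *attach* a blocked triangle is to join its apex to a uniformly random base vertex. The other base vertex then has a loose slot. Attaching adds expected weight $A$, in the notation of (4). It creates no cycle, because the base path was a separate component.

**Lemma 4.6** *Phase 1 can be carried out by moves that preserve Invariant 1, each of value at least $\frac23$ of the weight of the triangles it processes.*

*Proof* Let $C$ be an unprocessed open triangle. Its vertices $u_1,u_2,u_3$ lie in three different components.

*Case 1. No other unprocessed open triangle meets two of these components.* Leave a uniformly random $u_i$ loose and join the other two vertices. This creates no cycle and preserves the invariant.

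*Case 2. Some such triangle $C'$ meets two of them.* We process $C$ and $C'$ together. Let $v_1,v_2,v_3$ be the vertices of $C'$, and number both triangles so that $u_i$ and $v_i$ share a component for $i=1,2$. By the invariant, $u_i$ and $v_j$ lie in different components whenever $i\ne j$.

Choose a uniformly random ordering $(i,j,l)$ of $\{1,2,3\}$. Add $u_ju_l$ and $v_iv_l$, leaving $u_i$ and $v_j$ loose. The two edges join different pairs of components, so no cycle arises.

The new component of $u_ju_l$ contains a loose slot. If $j\le2$, it contains that of $v_j$. If $j=3$, it reaches that of $u_i$ through $v_l$ and $v_i$. The same holds for $v_iv_l$ by symmetry. A component with a loose slot has at most one slot of an unprocessed cycle, so the invariant holds.

In both cases we also attach every blocked triangle whose apex lies on an open triangle being processed. Each enlarged component again contains a loose slot.

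It remains to label the loose slots. That of an open triangle becomes a taker with probability 1 if its vertex is an apex, and with probability $\frac12$ otherwise. That of a blocked triangle becomes a taker with probability $\frac13$. All other loose slots are givers.

Each vertex of an open triangle is loose with probability $\frac13$. So its slot is a taker with probability $\frac16$, plus another $\frac16$ if the vertex is an apex. Credit this extra $\frac16$ to the blocked triangle. Then every triangle has one loose slot, and is credited with taker probability $\frac16$ at each of its three vertices. Thus takers and givers are balanced, and by (2) the takers yield at least $\frac16$ of the weight of every triangle.

The edge chosen in a triangle yields at least half of its weight in expectation, because by (2) any two edges of a triangle outweigh it. The total is $\frac23$. □

**Lemma 4.7** *Blocked triangles $C=(a\to b\to e\to a)$ and $C'=(a'\to b'\to e\to a')$ can be processed by a move whose value $\nu$ satisfies*
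$$\nu+\tau\big(d(ab)+d(a'b')\big)\ge\Big(\frac{23}{36}+\frac\tau2\Big)\big(w(C)+w(C')\big).$$

*Proof* With probability $\frac23$, attach both triangles. Make a random one of the two loose slots a taker and the other a giver.

With probability $\frac13$, add one of the edges $aa',bb',ab',ba'$, with respective probabilities $\frac16,\frac16,\frac13,\frac13$. Join $e$ to a random one of the two other base vertices, and make the last base vertex a giver. Make the second slot of $e$ a taker.

Either way, $e$ and the two base paths become one path. Each edge between $e$ and a base vertex appears with probability $\frac23\cdot\frac12+\frac13\cdot\frac14=\frac5{12}$.

Define $A',L'$ for $C'$ as in (4), and put
$$I=\tfrac12\big(d(aa')+d(bb')\big)+d(ab')+d(ba').$$
For a given $z$, the expectation in the definition of the value equals
$$\tfrac56(A+A')+\tfrac19I+\tfrac16\big(L+L'+2d(ez)\big). \tag{8}$$

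We claim that $I+A+A'\ge w(C)+w(C')$. Indeed,
$$\begin{aligned}
2w(a,b)&\le w(a,a')+w(a',b)+w(a,b')+w(b',b),\\
2w(b,e)&\le w(b,e)+w(b,a')+w(a',e),\\
2w(e,a)&\le w(e,a)+w(e,b')+w(b',a).
\end{aligned}$$
Add these to the three inequalities obtained by exchanging primed and unprimed letters. The right sides sum to $2(I+A+A')$, which proves the claim.

After adding $\tau(d(ab)+d(a'b'))$, expression (8) becomes the sum of $\frac19(I+A+A')$, of
$$\tfrac16\big(L+d(ez)\big)+\tau\big(d(ab)+A\big)+\Big(\frac{13}{36}-\frac\tau2\Big)2A,$$
and of the corresponding expression for $C'$. Now apply the claim and (4). For each triangle the coefficients add up to $\frac{23}{36}+\frac\tau2$. □

The triangles left for Phase 4 are blocked, and the other cycle through each apex is not a triangle. So the apex's other slot is either free, or occupied by an edge of $F$ or an edge added in Phase 3. Call such an edge the *tail* of the triangle. As the pool is emptied before Phase 4, a free slot of this kind stays free until the triangle is processed.

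**Lemma 4.8** *Phase 4 can be carried out so that each tail is deleted with probability $\tau$ and no other edge is deleted. Each triangle $C=(a\to b\to e\to a)$ contributes at least $\frac{5+7\tau}8w(C)-\tau\,d(ab)$ to the value of its move.*

*Proof* Two triangles with the same tail are processed in one move. Every other triangle is processed alone.

Attach each triangle of the move. Make its loose slot a taker with probability $\frac{1-\tau}2$, and a giver otherwise. Then toss one coin for the whole move. With probability $\tau$, delete the tail if there is one, and make the other slot of each apex a taker.

Per triangle, the expected numbers of takers and givers both equal $\frac{1+\tau}2$. For a given $z$, the triangle contributes $A+\frac{1-\tau}4L+\tau\,d(ez)$. Adding $\tau\,d(ab)$ gives
$$\tau\big(d(ab)+A\big)+\tau\big(L+d(ez)\big)+\frac{1-5\tau}4(L+A)+\frac{3+\tau}8\cdot2A .$$
By (4), this is at least $\frac{5+7\tau}8w(C)$. □

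### 4.3 Assembling the Bi-cycle

*Proof of Theorem 4.1* Run Algorithm 1.

*The weight of $P$.* Given the state after Phase 3, every edge of $F$ or of Phase 3 survives with probability at least $1-\tau$. All other edges survive. A base path contains no tail and weighs at least $d(ab)$. So the surviving part of $F$ has expected weight at least
$$(1-\tau)W_2+\tau\sum_{\text{blocked triangles}}d(ab).$$
The last sum pays for the terms $\tau\,d(ab)$ in Lemmas 4.7 and 4.8. Lemmas 4.2 and 4.5–4.8 therefore give $\mathbb E\,d(P)\ge\Phi_\tau$.

*The number of dummies.* A component meets at most two unprocessed triangles, so it is close to at most five components. Each component has at most two pool slots. Hence a dummy is created only when the pool has at most $10(|U|+8)$ slots.

Consider separately the periods before and after the pool is emptied. Within a period, the pool size equals $Y$ plus the number of dummies created so far in that period, where $Y$ counts givers minus takers. The process $Y$ is a martingale with at most $n$ steps and increments bounded by 8. Doob's inequality gives $\mathbb E\max|Y|=O(\sqrt n)$.

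At most $2\sqrt n$ steps have $|U|>\sqrt n$, and each creates at most eight dummies. When any other step creates a dummy, the number already created in the period is at most $10(\sqrt n+8)+\max|Y|$. So the total number $D$ of dummies satisfies $\mathbb E D=O(\sqrt n)$.

*Removing the dummies.* A uniformly random Hamiltonian cycle has expected weight $\frac1{n-1}\sum_z\sum_vd(vz)$. Hence $\sum_vd(vz_0)\le B$.

The edges of $P$ between original vertices weigh at most $B$. The edges at dummies weigh at most $2\sum_vd(vz_0)$. Thus $d(P)\le3B$.

Suppose $D\le n$, and choose a uniformly random injection $\sigma$ from the dummies to the original vertices. Delete all edges at the vertices $\sigma(y)$, and then replace each dummy $y$ by $\sigma(y)$. The result is a linear forest on the original vertices.

The deletions lose at most $\frac{2D}n\cdot3B$ in expectation. A dummy has degree at most 1, so replacing it loses at most $d(z_0\sigma(y))$, which has mean at most $B/n$. The expected loss is therefore at most $7DB/n$. If $D>n$, discard all edges; the same bound holds.

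Finally, complete the forest arbitrarily to a Hamiltonian cycle $H$. Then $\mathbb E\,d(H)\ge\Phi_\tau-7B\,\mathbb ED/n$, as required. All the random choices are explicit and can be made in polynomial time. □

*Proof of Theorems 1.1 and 1.2* The examples and the necessity of the conditions are given by Theorem 3.2. Since $d(H)\le B$, Theorem 4.1 yields
$$B\ge\big(1-O(n^{-1/2})\big)\Phi_\tau .$$
The implied constant is absolute, so by continuity this holds for every $\tau\in[0,\frac1{18}]$.

Taking $\tau=0$ proves Theorem 1.2(i), because $g(0)=\frac58$. For (ii), take $\tau=\min\{1-c_2,\frac1{18}\}$. If $\tau=1-c_2$, the last three inequalities say exactly that $c_3\le g(\tau)$. Otherwise $c_2<1-\tau$ and $g(\tau)=\frac23\ge c_3$.

For Theorem 1.1 take $\tau=\frac1{27}$, so that $g(\tau)=\frac{71}{108}$, and use
$$\max\{\mathrm{KS},\Phi_\tau\}\ge\tfrac{11}{14}\mathrm{KS}+\tfrac3{14}\Phi_\tau .$$
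On the right, the coefficients of $W_2$ and $W_3$ are
$$\frac{11}{14}\cdot\frac34+\frac3{14}\cdot\frac{26}{27}=\frac{401}{504},\qquad \frac{11}{14}\cdot\frac56+\frac3{14}\cdot\frac{71}{108}=\frac{401}{504}.$$
The coefficient of $W_4$ is $\frac{11}{16}+\frac{13}{108}>\frac45$. For $k\ge5$, that of $W_k$ is at least $\frac{99}{140}+\frac{13}{126}>\frac45$. As $\frac45>\frac{401}{504}$, the theorem follows. □

The limit is therefore reached, asymptotically, without computing a heaviest bi-cycle.

**Corollary 4.9** *Semimetric max-TSP has a randomized polynomial-time algorithm with expected ratio at least $\frac{401}{504}-O(n^{-1/2})$.*

*Proof* Compute a nice pair by Theorem 2.2. Apply Theorem 2.1 to both covers, and apply Theorem 4.1 with $\tau=\frac1{27}$. Return the heaviest of the two patched tours and the two orientations of $H$. Its weight is at least $\frac12\big(\frac{11}{14}\mathrm{KS}+\frac3{14}d(H)\big)$. The calculation above and $B\le2\,\mathrm{OPT}\le W$ give the claim. □
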